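# The Price of Adaptive Sampling in Always-Valid Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An always-valid guarantee lets an experimenter inspect a matrix completion procedure after every observation. When the sampling policy reacts to the data, each entry in effect has its own stopping time. We determine what this costs, up to universal constants. For a $d\times d$ matrix of rank $r$ and $t\ge d^2$ observations, the smallest always-valid bound on the cumulative squared prediction error has order $rd\,[\log(ed/r)+\log\log(e+t/d^2)]$. The upper bound holds for every policy and for sub-Gaussian martingale noise. The lower bound holds for every estimator, even when the policy is known. We also determine the envelope of the score process, which sets the regularization sequence of the nuclear norm estimator. If each row and column is sampled at most $V$ times and each entry at most $m$ times, the worst-case operator norm has order $\sqrt V+\sqrt{m\log d\,\log(eV/m)}$. Thus the Bandeira–van Handel inequality fails under adaptive sampling, by a worst-case factor of exact order $\sqrt{\log\log d}$.

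## 1 Introduction

We study a low-rank matrix that is observed one noisy entry at a time. A policy chooses each entry in the light of earlier feedback, and the experimenter wants error bounds that hold at all times simultaneously. Recommendation systems have both features: exposure depends on past ratings, and performance is watched while the experiment runs.

Wang and Li (2022) proposed a framework for this setting with two ingredients. One is a regularization sequence that dominates the score process at all times. The other is an always-valid risk bound. Their model permits adaptive policies, but their benchmark is nearly uniform sampling, and they give no lower bounds. We ask:

> *How small can the risk bound and the regularization sequence be, if they must remain valid under every sampling policy?*

Three effects separate this question from its offline counterpart. **(a) Entries can be stopped separately.** A policy can leave many entries at misleading values at once. **(b) Columns can be chosen to conceal a row.** A policy can keep the predicted response flat while the true responses vary. **(c) Lucky blocks can be joined.** A policy can assemble a large singular value from smaller fluctuations.

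| Quantity, at fixed confidence | Earlier bounds for arbitrary policies | Exact order |
|---|---|---|
| Prediction error up to time $t\ge d^2$ | $rd\log t$ and $d^2\log\log t$ | $rd\,[\log\frac{ed}r+\log\log(e+\frac t{d^2})]$ |
| Noise norm with counts at most $(V,m)$ | $\sqrt{V\log d}$ and $\sqrt{md}$ | $\sqrt V+\sqrt{m\log d\log\frac{eV}m}$ |

*Table 1: Summary of the results.*

### 1.1 Main contributions

**(i) The optimal always-valid prediction risk bound.** Theorem 3.2 gives matching upper and lower bounds for all ranks and all horizons $T\ge d^2$. The bound does not depend on the sampling frequencies. Effect (a) forces an iterated logarithm for each degree of freedom, and effect (b) forces the factor $\log(d/r)$.

**(ii) The optimal envelope of the score process.** Theorem 3.1 is a sharp martingale counterpart of the Bandeira–van Handel inequality. It shows that effect (c) is, up to constants, the most a policy can achieve.

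### 1.2 Related Works

**Offline matrix completion.** Nuclear norm methods under independent sampling were analysed by Koltchinskii, Lounici and Tsybakov (2011) and Negahban and Wainwright (2012). Klopp (2015) attained the fixed-time rate $rd$, in our normalization, without a logarithm. Srebro, Alon and Jaakkola (2004) counted sign patterns of low-rank matrices with Warren's theorem. We use that count inside a chaining argument with *relative* precision.

**Confidence sets from adaptive data.** Covering arguments give width $rd\log t$ (Russo and Van Roy, 2013; Lu, Meisami and Tewari, 2021). Treating the entries as unrelated arms gives $d^2\log\log t$ (Kaufmann and Koolen, 2021). For one parameter, the need for an iterated logarithm goes back to Farrell (1964); see also Kirichenko and Grünwald (2020) and Duchi and Haque (2024). Our Lemma A.2 is a version in which the data identify the bad time, so that losses add over entries. Lemma A.3 adapts the continuous-time regression construction of Lattimore (2023) to finitely many columns and to rank one.

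**Matrix concentration.** The matrix Freedman method gives $\sqrt{V\log d}$ for every policy (Tropp, 2011; Foster, Rakhlin and Sridharan, 2018), and a net argument gives $\sqrt{md}$. Tropp (2026) gives a Gaussian comparison form of Freedman's inequality. For a fixed design and independent noise, Bandeira and van Handel (2016) proved the bound $\sqrt V+\sqrt{m\log d}$. To our knowledge, none of these works determines the adaptive worst case. We borrow the splitting of test vectors by magnitude and connectivity from Feige and Ofek (2005), Bilu and Linial (2006), and Latała and Strzelecka (2025). Our change of measure is a discrete analogue of the entropy–drift correspondence (Lehec, 2013).

### 1.3 Notations

The letters $C,c$ denote positive universal constants that may change between lines. We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{nuc}$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Euclidean norm of a vector is $|\cdot|$. The matrix $E_\pi$ has a one in position $\pi$ and zeros elsewhere. Throughout, $d\ge2$.

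## 2 Problem formulation

This section fixes the model, the notion of validity and the assumptions.

**Model specifications.** Let $(\mathcal H_t)$ be a filtration. A *policy* is a sequence of positions $\pi_t\in[d]^2$ with $\pi_t$ measurable with respect to $\mathcal H_{t-1}$. We observe
$$y_t=\Theta^*_{\pi_t}+\epsilon_t .$$
The accumulated noise matrix is $X_t=\sum_{s\le t}\epsilon_sE_{\pi_s}$.

**Summary statistics of the policy.** Let $N_t(a,b)$ count the samples of entry $(a,b)$ up to time $t$. Let $m_t$ be the largest entry of $N_t$, and $V_t$ its largest row or column sum. The statistics used by Wang and Li are $S_t=V_t/t$ and $\bar p_t=\min_{a,b}N_t(a,b)/t$.

### 2.1 Always-valid prediction

We measure error on the sampled entries:
$$\|A\|_t^2=\sum_{s\le t}A_{\pi_s}^2\ \ge\ t\bar p_t\|A\|_F^2. \tag{1}$$
This loss remains meaningful when some entries are never sampled.

**Definition 2.1.** A nondecreasing sequence $(\rho_t)$ is an *always-valid prediction risk bound* at level $\alpha$ for estimators $(\widehat\Theta_t)$ if
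$$\mathbb P\big(\exists t:\ \|\widehat\Theta_t-\Theta^*\|_t^2>\rho_t\big)\le\alpha .$$

### 2.2 Regularity conditions

For $r\in[d]$, let $\mathcal M_r$ be the set of matrices in $[-1,1]^{d\times d}$ of rank at most $r$.

**Assumption 1.** $\Theta^*\in\mathcal M_r$.

**Assumption 2.** The noise is adapted, and $\mathbb E[e^{\theta\epsilon_t}\mid\mathcal H_{t-1}]\le e^{\theta^2/2}$ for all real $\theta$.

All our lower bounds use independent standard Gaussian noise and a deterministic policy that depends only on past observations.

## 3 Formal results

Section 3.1 relates the penalty to $X_t$. Section 3.2 determines the envelope of $X_t$, and Section 3.3 determines the optimal risk bound.

### 3.1 Penalization design principle

The nuclear norm estimator minimizes
$$\frac1{2t}\sum_{s\le t}(y_s-\Theta_{\pi_s})^2+\lambda_t\|\Theta\|_{nuc}$$
over $[-1,1]^{d\times d}$. Whenever $t\lambda_t\ge2\|X_t\|_{op}$, its Frobenius error is at most $C\sqrt r\lambda_t/\bar p_t$ (Wainwright, 2019, Proposition 10.6, as applied by Wang and Li). Conversely, if $\Theta^*=0$, the zero matrix is a minimizer exactly when $t\lambda_t\ge\|X_t\|_{op}$. An envelope of $\|X_t\|_{op}/t$ is therefore also the least penalty that never reports a signal in pure noise.

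### 3.2 Gradient norm control

Define
$$\omega(V,m)=\sqrt V+\sqrt{m\log d\,\log(eV/m)} .$$

**Theorem 3.1 (Optimal Envelope).**

**(Upper bound)** Under Assumption 2, for every policy and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\forall t\ge1,\qquad \|X_t\|_{op}\le C\,\omega(V_t,m_t)+C\sqrt{m_t\log\frac{\log(em_t)}{\alpha}} .$$

**(Lower bound)** Let $\Theta^*=0$. For all integers $1\le m\le V\le md$, there are a policy and a time $T$ with $V_T\le V$ and $m_T\le m$ such that
$$\mathbb P\big(\|X_T\|_{op}\ge c\,\omega(V,m)\big)\ge c .$$

**Remark 1.** We always have $\omega(V,m)\le C\sqrt{V\log d}$. The dimension disappears exactly when $V/m$ is at least of order $\log d\log\log d$. For large $d$, the ratio of $\omega$ to the fixed-design bound $\sqrt V+\sqrt{m\log d}$ is at most of order $\sqrt{\log\log d}$. This order is attained at $V/m\asymp\log d$.

**Remark 2.** Wang and Li state an envelope proportional to $\sqrt{V_t\log(2d/\alpha)}$. Over an unbounded horizon this needs a correction. A policy that samples a single entry has $V_t=m_t=t$, and by the law of the iterated logarithm it crosses that envelope almost surely under Gaussian noise. The same example shows that our term $\sqrt{m_t\log\log m_t}$ cannot be removed.

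### 3.3 Always-valid prediction error process

Define
$$\psi_r(t)=rd\,\Big[\log\frac{ed}{r}+\log\log\Big(e+\frac t{d^2}\Big)\Big].$$
With the universal constant $C_0$ of Lemma A.1, let
$$(\hat r_t,\widehat\Theta_t)\in\arg\min_{r'\in[d],\ \Theta\in\mathcal M_{r'}}\ \sum_{s\le t}(y_s-\Theta_{\pi_s})^2+2C_0\psi_{r'}(t). \tag{2}$$
This estimator needs no knowledge of the rank, the policy or the horizon.

**Theorem 3.2 (Optimal Always-Valid Risk Bound).**

**(Upper bound)** Under Assumptions 1 and 2, for every policy and $\alpha\in(0,1)$, the estimator (2) satisfies, with probability at least $1-\alpha$,
$$\forall t\ge1,\qquad\|\widehat\Theta_t-\Theta^*\|_t^2\le C\big(\psi_r(t)+\log(1/\alpha)\big).$$

**(Lower bound)** For every $r\in[d]$ and $T\ge d^2$, there is a policy such that every sequence of estimators satisfies
$$\sup_{\Theta^*\in\mathcal M_r}\mathbb P\Big(\exists t\le T:\ \|\widehat\Theta_t-\Theta^*\|_t^2\ge c\,\psi_r(T)\Big)\ge c .$$

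Hence, at any sufficiently small fixed level, $\psi_r(T)$ is the order of the smallest $\rho_T$ that is valid for all policies and all of $\mathcal M_r$.

**Remark 3.** By (1), the squared Frobenius error is always bounded by $C(\psi_r(t)+\log(1/\alpha))/(t\bar p_t)$. Up to logarithms, this is $rd/(t\bar p_t)$. The bound of Wang and Li scales as $rS_t/(t\bar p_t^2)$, and $S_t/\bar p_t\ge d$ can be arbitrarily large. We claim optimality only for the prediction loss.

## 4 Conclusions and Future Directions

We have determined the worst-case cost of adaptive sampling for both ingredients of always-valid matrix completion. The prediction risk pays $\log(d/r)+\log\log t$ for each degree of freedom. The score envelope pays $\sqrt{\log(eV/m)}$ on its entrywise term only.

The main remaining question is computational. The program (2) is nonconvex, and we do not know whether a polynomial-time estimator attains $\psi_r$. We also leave open the leading constants, the sharp risk for $t<d^2$, and the extension to sub-exponential noise.

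## References

- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*
- Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica.*
- Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *COLT.*
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*
- Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms.*
- Foster, D., Rakhlin, A. and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. *COLT.*
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*
- Kaufmann, E. and Koolen, W. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR.*
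- Kirichenko, A. and Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.
- Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.*
- Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Latała, R. and Strzelecka, M. (2025). Operator $\ell_p\to\ell_q$ norms of Gaussian matrices. Preprint.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT.*
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*
- Lu, Y., Meisami, A. and Tewari, A. (2021). Low-rank generalized linear bandit problems. *AISTATS.*
- Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion. *JMLR.*
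- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS.*
- Srebro, N., Alon, N. and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS.*
- Tropp, J. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*
- Tropp, J. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
- Wainwright, M. (2019). *High-Dimensional Statistics.* Cambridge University Press.
- Wang, C.-H. and Li, W. (2022). Always-valid risk bounds for low-rank online matrix completion. arXiv:2211.10363.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*

## A Main Proofs

### A.1 Standard tools

**Ville's inequality.** Under Assumption 2, for predictable $(c_s)$ and $\theta,x>0$,
$$\mathbb P\Big(\exists t:\ \sum_{s\le t}c_s\epsilon_s>\frac\theta2\sum_{s\le t}c_s^2+\frac x\theta\Big)\le e^{-x}. \tag{3}$$

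**Warren's theorem** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $n\ge p$ real polynomials of degree at most two in $p$ variables realizes at most $(16en/p)^p$ sign vectors in $\{-1,0,1\}^n$.

### A.2 Proof of Theorem 3.2, upper bound

**Lemma A.1.** With probability at least $1-\alpha$, for all $t\ge1$, $r\in[d]$ and $\Theta\in\mathcal M_r$, the matrix $\Delta=\Theta-\Theta^*$ satisfies
$$\langle X_t,\Delta\rangle\le\tfrac14\|\Delta\|_t^2+C_0\big(\psi_r(t)+\log(1/\alpha)\big).$$

**Proof.** Fix $r$ and an integer $\ell\ge1$, and put $\delta=2^{-\ell}$. For $j\ge0$, consider the nested grids
$$\mathcal G_j=\{\delta\sinh(i2^{-j}):i\in\mathbb Z\}\cap[-2,2],\qquad 3\le|\mathcal G_j|\le C2^j\ell .$$
Let $[x]_j$ be $x\in[-2,2]$ rounded towards zero in $\mathcal G_j$, and set $[x]_{-1}=0$. The mean value theorem gives $|x-[x]_j|\le2^{-j}\sqrt{x^2+\delta^2}$. Define $A_j=[\Delta]_j-[\Delta]_{j-1}$ entrywise. Then $\Delta=\sum_{j\ge0}A_j$, and whichever entries are sampled,
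$$\|A_j\|_t^2\le4^{1-j}\big(\|\Delta\|_t^2+t\delta^2\big). \tag{4}$$

Write $\Theta=UW^\top$ with $U,W\in\mathbb R^{d\times r}$. The matrix $A_j$ is determined by the signs of the polynomials $(UW^\top)_{ab}-\Theta^*_{ab}-g$, for $g\in\mathcal G_j$. By Warren's theorem, it ranges over a deterministic set of size $n_j$ with $\log n_j\le Crd\log(e2^j\ell d/r)$.

Apply (3) to each member of this set, with $\theta=2^{j-4}$ and $e^{-x}=\alpha/(2^{j+3}r^2\ell^2n_j)$. Over all $j,r,\ell$, the failure probabilities sum to at most $\alpha$. Summing the resulting inequalities over $j$ and using (4) gives
$$\langle X_t,\Delta\rangle\le\tfrac14\big(\|\Delta\|_t^2+t\delta^2\big)+C\big(rd\log(e\ell d/r)+\log(1/\alpha)\big).$$
Take the least $\ell\ge1$ with $t\delta^2\le rd$. Then $\ell\le C\log(ed/r)\log(e+t/d^2)$, and the lemma follows. $\square$

Compare the objective (2) at its minimizer and at $(r,\Theta^*)$. With $\Delta=\widehat\Theta_t-\Theta^*$, Lemma A.1 gives
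$$\|\Delta\|_t^2\le2\langle X_t,\Delta\rangle+2C_0\big(\psi_r(t)-\psi_{\hat r_t}(t)\big)\le\tfrac12\|\Delta\|_t^2+2C_0\big(\psi_r(t)+\log(1/\alpha)\big).\qquad\square$$

### A.3 Proof of Theorem 3.2, lower bound

An *experiment* consists of a set of entries, a prior on their values, and a policy that samples them and then stops. Call it *$W$-hard* if every estimator, possibly randomized, has prediction loss at least $W$ at the stopping time with probability at least a universal constant $c_0$. The probability includes the prior.

Run $n$ independent $W$-hard experiments in succession on disjoint sets of entries. For each one, the data of the others act as external randomization. So the number of experiments with loss at least $W$ has mean at least $c_0n$, and it never exceeds $n$. Consequently,
$$\mathbb P(\text{total loss}\ge c_0nW/2)\ge c_0/2. \tag{5}$$

**Lemma A.2 (Separate Stopping).** For each integer $H\ge1$, there is an experiment on one entry with values in $[-1,1]$ that uses at most $H$ samples and is $c(1+\log\log(e+H))$-hard.

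**Proof.** For bounded $H$, use one sample and the uniform prior on $\{\pm1\}$. Otherwise, let $A\ge2$ be an integer, and put $b=A^2+1$ and $n=\lceil e^{2A^2}\rceil$. The entry is
$$\theta=A\sum_{j=1}^n\xi_jb^{-j},$$
where the $\xi_j$ are independent uniform signs. Thus $|\theta|\le1/A$.

Stage $j$ takes $b^{2j}$ new samples. Their average is $\bar y_j=\theta+b^{-j}g_j$, where the $g_j$ are independent standard normal variables. Define
$$Z_j=b^j\Big(\bar y_j-A\sum_{i<j}\operatorname{sign}(Z_i)\,b^{-i}\Big).$$
Stop at the first stage $J$ with $|Z_J|\le1/A$, or at $J=n$ if there is none. This uses at most $\exp\exp(CA^2)$ samples, so we may take $A^2\asymp\log\log H$.

If all earlier signs were decoded correctly, then $Z_j=A\xi_j+\zeta_j+g_j$. Here $\zeta_j$ depends only on later signs, and $|\zeta_j|\le1/A$. Call stage $j$ *clean* if $|g_j|<A-2/A$, and *ambiguous* if $|A\xi_j+\zeta_j+g_j|\le1/A$. These events are disjoint. As long as all stages are clean, the policy decodes correctly and continues.

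Let $\phi$ be the normal density. Given $\xi$,
$$\mathbb P(\text{ambiguous})\ge\tfrac2A\phi\big(A+\tfrac2A\big)\ge\tfrac1n,\qquad \mathbb P(\text{not clean})\le\tfrac4A\phi\big(A-\tfrac2A\big)\le2e^4\,\mathbb P(\text{ambiguous}).$$
Let $\mathcal E$ be the event that some stage is not clean and the first such stage is ambiguous. Then $\mathbb P(\mathcal E)\ge c$, and on $\mathcal E$ that stage is $J$.

Let $\theta'$ be obtained by flipping $\xi_J$, and put $\kappa_i=b^i(\theta'-\theta)$. The log-likelihood ratio of $\theta'$ to $\theta$ is $\sum_{i\le J}(g_i\kappa_i-\kappa_i^2/2)$. On $\mathcal E$, the last term equals $-2A\xi_J(Z_J-\zeta_J)\ge-4$. The earlier terms sum to at least $-3$, because $|g_i|\le A$ and $\sum_{i<J}|\kappa_i|\le2/A$.

For fixed data, the flip is an involution that preserves the prior. Since $b^J|\theta-\theta'|=2A$, an estimate with loss below $A^2$ at $\theta$ has loss at least $A^2$ at $\theta'$. Therefore
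$$\mathbb P(\text{loss}\ge A^2)\ge e^{-7}\,\mathbb P(\mathcal E,\ \text{loss}<A^2),$$
which gives $\mathbb P(\text{loss}\ge A^2)\ge\mathbb P(\mathcal E)/(1+e^7)$. $\square$

**Lemma A.3 (Concealment).** Let $M$ be a sufficiently large integer and $1\le h\le M$. Let $c_1,\dots,c_M$ be equally spaced across $I=[-M^{-3/4},M^{-3/4}]$. There is a $(c\,h\log M)$-hard experiment on an $h\times M$ block that uses at most $M^{9/4}$ samples per row, and whose entries have the form
$$\tfrac14\exp\big(4s(\bar a_i-c_j)\big),\qquad s\in\{0,1\},\quad \bar a_i\in I .$$

**Proof.** Let $s$ be a fair coin. Let $a_i\sim N(0,M^{-2})$ be independent, and let $\bar a_i$ be the point of $I$ nearest to $a_i$. Each row is sampled $n=\lfloor M^{9/4}\rfloor$ times. Within a row, put
$$z_t=y_t-\tfrac14,\qquad v_t=\frac1{M^2+t},\qquad\hat a_t=\sum_{i=1}^tv_iz_i .$$
At step $t$, sample the column whose $c_j$ is nearest to $\hat a_{t-1}$. Let $P_s$ be the law of $(a,z)$ given $s$. Under $P_0$ the $z_t$ are independent standard normal variables. Under $P_1$ their conditional means are $\mu_t=\frac14(e^{4(\bar a-c_j)}-1)$.

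Introduce an auxiliary law $P^\circ$, under which $z_t=a-\hat a_{t-1}+\epsilon_t$. By Gaussian conjugacy, the posterior of $a$ after $t$ steps is $N(\hat a_t,v_t)$. The $z_t$ are then independent $N(0,1+v_{t-1})$ variables. Over all rows, the Kullback–Leibler divergence of their law from that under $P_0$ is at most $h\sum_tv_t^2=O(1/M)$.

When $a$ and $\hat a_{t-1}$ lie in $I$,
$$|\mu_t-(a-\hat a_{t-1})|\le C\big(M^{-7/4}+(a-\hat a_{t-1})^2\big).$$
The opposite event has $P^\circ$-probability at most $4e^{-\sqrt M/2}$. Hence
$$E^\circ\sum_{\text{rows},\,t}(\mu_t-a+\hat a_{t-1})^2\le CM\big(nM^{-7/2}+M^{-2}+ne^{-\sqrt M/4}\big)=O(M^{-1/4}). \tag{6}$$
The left side equals $2\,\mathrm{KL}(P^\circ\|P_1)$. By Pinsker's inequality, $P^\circ$ and $P_1$ are $o(1)$ apart in total variation. So are the laws of the data under $P_0$ and $P_1$.

Under $P^\circ$, the errors $a-\hat a_t$ are jointly Gaussian with covariances $v_{\max(t,t')}$. Thus $\sum_{t=0}^{n-1}(a-\hat a_t)^2$ has mean $\Sigma=\sum_{t=0}^{n-1}v_t\ge\frac15\log M$. Its variance is at most $4\sum_{t=0}^{n-1}(t+1)v_t^2\le4\Sigma$. By Chebyshev's inequality and (6), $\sum_{\text{rows},\,t}\mu_t^2\ge h\Sigma/4$ with probability $1-o(1)$ under $P^\circ$, and hence under $P_1$.

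Put $W=h\Sigma/16$. Let $\mathcal F$ be the event that the estimate has squared prediction distance less than $W$ from the constant block $\frac14$. If $s=0$, the loss is at least $W$ outside $\mathcal F$. If $s=1$, the triangle inequality shows that it is at least $W$ on $\mathcal F$, apart from an event of probability $o(1)$. So the loss is at least $W$ with probability at least $\frac12-o(1)$. $\square$

**Completion of the proof.** Apply Lemma A.2 to every entry of the first $r$ columns, with $H=\lfloor T/(rd)\rfloor$, and set the other columns to zero. By (5), this forces a loss of $c\,rd\,(1+\log\log(e+T/d^2))$.

It remains to force $c\,rd\log(d/r)$ when $d/r$ is large. Use Lemma A.3 with $M=\lfloor(d/r)^{1/3}\rfloor$.

- If $r\ge2$, take $\lfloor r/2\rfloor$ disjoint groups of $M$ columns. In each row of each group, run an independent experiment with $h=1$. The rows of a group lie in the span of $(1)_j$ and $(e^{-4c_j})_j$, so the total rank is at most $r$.
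- If $r=1$, use $\lfloor d/M\rfloor$ diagonal blocks with $h=M$. They extend to the matrix $\frac14xx'^\top$, where $x_i=e^{4s\bar a_i}$, $x'_j=e^{-4sc_j}$, and $s$ is the coin of the block containing the index.

Unused rows and columns are zero. In both cases the matrix lies in $\mathcal M_r$, and at most $rdM^{9/4}\le d^2\le T$ samples are used. Inequality (5) gives the required loss. Whichever of the two constructions forces the larger loss proves the theorem. $\square$

### A.4 Proof of Theorem 3.1, upper bound

We now allow a policy to declare a step *idle*, predictably. An idle step changes neither $X_t$ nor the counts. Put $L=\log(2d)$.

**Expectation.** Suppose that surely $m_T\le m$ and $V_T\le V=km$. We may assume $1\le k\le d$. Let $\kappa=ek$, and let $J_0$ be the least positive integer with $\kappa^{J_0}\ge L^6$.

For $0\le j<J_0$, put step $t$ in class $j$ if $N_t(\pi_t)\in(m\kappa^{-j-1},m\kappa^{-j}]$. Put all other steps in class $J_0$. These classes are predictable. Class $j$ samples each entry at most $m\kappa^{-j}$ times. If $j<J_0$, it samples at most $\kappa^{j+2}$ entries in any row or column.

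Apply Proposition B.1 to each class, taking $D=\max(d,k\kappa^{J_0})$ for the last one. That class has $\log(eD)\le CL$, so it contributes at most $C\sqrt V$. Summing gives
$$\mathbb E\|X_T\|_{op}\le CJ_0\sqrt V+C\sqrt m\big(\sqrt{L\log\kappa}+\log^3\kappa\big).$$
If $k\ge\sqrt L$, then $J_0\le13$. Otherwise $J_0\sqrt k\le C\sqrt L$. Also $\log^3\kappa\le C\sqrt k$. Hence
$$\mathbb E\|X_T\|_{op}\le C\omega(V,m). \tag{7}$$

**Tails.** Take any policy. Make it idle forever as soon as its next step would violate the limits $(V,m)$, or once $\|X_t\|_{op}>x$. Let $p=\mathbb P(\|X_T\|_{op}>x)$, and suppose $p>0$. Apply Lemma B.2 to the conditional law $\mathbb Q$ given this event.

The bound (7) applies under $\mathbb Q$ to the noise $\epsilon'/\sigma_0$. The remainder satisfies $\|\sum_t\delta_tE_{\pi_t}\|_F^2\le m\sum_t\delta_t^2$. Thus $x\le C\omega(V,m)+C\sqrt{m\log(1/p)}$. Letting $T\to\infty$, we obtain for $z>0$
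$$\mathbb P\Big(\exists t:\ V_t\le V,\ m_t\le m,\ \|X_t\|_{op}>C\omega(V,m)+C\sqrt{mz}\Big)\le e^{-z}. \tag{8}$$

**All times.** For integers $i,j\ge0$, apply (8) with $m=2^i$, $V=2^{i+j}$ and $e^{-z}=\alpha/(4(i+1)^2(j+1)^2)$. At each time, round $m_t$ and $V_t$ up to powers of two. Since $m\log(j+1)\le V$, a union bound proves the claim. $\square$

### A.5 Proof of Theorem 3.1, lower bound

By (8), $\mathbb E\|X_T\|_{op}^2\le C\omega(V,m)^2$. By the Paley–Zygmund inequality, it suffices to achieve $\mathbb E\|X_T\|_{op}\ge c\,\omega(V,m)$. Let $k=\lfloor V/m\rfloor$. Every chosen entry will be sampled $m$ times.

If $k>d^{1/4}$, choose $k$ entries in one row. This gives $c\sqrt V\ge c'\omega(V,m)$. If $k=1$, choose the diagonal, which gives $c\sqrt{m\log d}$.

Otherwise, put $R=\lfloor\log_2k\rfloor$ and $M=\lfloor d^{1/R}/2\rfloor\ge d^{1/(2R)}$. Begin with $(2M)^R\le d$ disjoint singleton subsets of $[d]$. In each of $R$ rounds, arrange the surviving sets into groups of $M$ pairs. For each pair $(I,I')$, sample all of $I\times I'$. In each group, retain $I\cup I'$ for the pair whose new observations have the largest sum. No row or column receives more than $m2^R\le V$ samples.

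A winning sum in round $h$ has mean at least $c\,2^{h-1}\sqrt{m\log M}$. Later selections use only fresh noise, so they preserve this mean. The final set $I^*$ has size $2^R$ and contains $2^{R-h}$ winning pairs from round $h$. Therefore
$$\mathbb E\|X_T\|_{op}\ge2^{-R}\,\mathbb E\big[\mathbf 1_{I^*}^\top X_T\mathbf 1_{I^*}\big]\ge cR\sqrt{m\log M}\ge c\sqrt{m\log d\log(ek)} .$$
The better of this policy and the single-row policy proves the claim. $\square$

## B An Inequality for Adaptively Sampled Entries

**Proposition B.1.** Let $m>0$ and $1\le k\le D$, and let Assumption 2 hold. Suppose that surely $m_T\le m$, $V_T\le km$, and each row and column contains at most $D$ sampled entries. With $L=\log(2d)$ and $\Lambda=\log(eD)$,
$$\mathbb E\|X_T\|_{op}\le C\sqrt m\big(\sqrt k+\sqrt{L\Lambda}+\Lambda^3\big).$$

The proof describes the maximizing test vector by short binary strings that can be decoded online, and then applies (3) to every string. Naming a vertex costs about $L$ bits, which is affordable only for heavy clusters of vertices. For a light cluster we instead change measure, so that one of its vertices is known.

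### B.1 Proof of Proposition B.1

Enlarging $k$ and $D$ by constant factors, assume that $k=16^J$ and that $D\ge\max(k,2)$ is a power of two. Put $\Gamma=\Lambda+\log L$.

View the rows and columns as $2d$ vertices. Let $G_t$ be the graph of pairs $\pi_s=(a_s,b_s)$ sampled by time $t$. It is $\mathcal H_{t-1}$-measurable. Sums over steps omit idle ones. With $F(u)=\sum_t\epsilon_tu_{a_t}u_{b_t}$, we have $\|X_T\|_{op}=2\max_{|u|\le1}F(u)$.

**Step 1: Test vectors.** Let $\mathcal U$ be the finite set of vectors with $\frac12<|u|\le1$ whose nonzero coordinates are signed powers of two, with magnitudes within a factor $D^2$ of each other. We claim that
$$\|X_T\|_{op}\le C\max_{\mathcal U}F+C\max_{a,b}|X_T(a,b)|. \tag{9}$$

Given $|u|\le1$, round the coordinates of $u/2$ independently and without bias to adjacent signed powers of two. Some outcome $v$ has $F(v)\ge F(u)/4$, and $|v|\le1$. Let $v^{(i)}$ retain the coordinates with magnitude in $(D^{-i-1},D^{-i}]$.

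An edge between nonconsecutive classes has $|v_av_b|\le\max(v_a^2,v_b^2)/D$. Such edges therefore contribute at most $\max|X_T(a,b)|$ in total. The other edges contribute
$$\sum_{i\ge0}F(v^{(i)}+v^{(i+1)})-\sum_{i\ge1}F(v^{(i)}).$$
Each nonzero vector here is a multiple of an element of $\mathcal U$, and the squared norms sum to at most $3$. Flipping all row signs shows that $\max_{\mathcal U}|F|=\max_{\mathcal U}F$. This proves (9).

By (3), the last term of (9) has mean at most $C\sqrt{mL}$. From now on, $u$ denotes an $\mathcal H_T$-measurable maximizer of $F$ over $\mathcal U$.

**Step 2: Levels.** Fix the trajectory. Give each vertex $b$ a Poisson process $Z_b$ and an exponential clock, both of rate $u_b^2$, all independent. Write $\mathbf P$ and $\mathbf E$ for probability and expectation over this auxiliary randomness. The *mass* of a vertex set is the sum of $u_b^2$ over it.

Put $\nu_t(a,b)=N_t(a,b)/m\le1$, regarded as symmetric in its two vertices. Define
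$$q_a(t)=\sum_b\nu_t(a,b)u_b^2,\qquad n_a(t,\tau)=\sum_b\nu_t(a,b)Z_b(\tau).$$
Then $\sum_aq_a(T)\le k$, and
$$\mathbf P\big(n_a(t,\tau)\ge2\big)\le\big(\tau q_a(t)\big)^2,\qquad \mathbf P\big(n_a(t,\tau)<2\big)\le e^{2-\tau q_a(t)/2}. \tag{10}$$
For the first bound, $n_a^2-\sum_b\nu_t(a,b)^2Z_b$ is nonnegative, has mean $(\tau q_a)^2$, and is at least $2$ when $n_a\ge2$. The second follows from $\mathbf Ee^{-n_a}\le e^{-\tau q_a/2}$.

The *levels* are the powers of four $w$ between $4^{-J}\min_{u_a\ne0}u_a^2$ and $\max_au_a^2$. There are $O(\Lambda)$ of them. Put $\tau_{w,j}=4^j/(kw)$. At level $w$ and time $t$, call a vertex $a$

- an *anchor* if $u_a^2\ge4^Jw$;
- a *$j$-candidate*, for $0\le j<J$, if $n_a(t,\tau_{w,j})\ge2$;
- *active* if it is an anchor, or a $j$-candidate with $u_a^2=4^jw$.

Since $\tau_{4w,j-1}=\tau_{w,j-2}$, activity at level $4w$ implies activity at level $w$. Discard steps with $u_{a_t}u_{b_t}=0$. For each remaining step, let $w_t$ be the largest level at which both endpoints are active. We claim that
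$$\mathbf E\sum_t\frac{u_{a_t}^2u_{b_t}^2}{mw_t}\le Ck. \tag{11}$$

Let $4^{-j^*}u_a^2$ be the largest level at which $a$ is active at time $t$. If $j^*>j$, then $n_a(t,16^j/(ku_a^2))<2$. So (10) gives $\mathbf E4^{j^*}\le1+C|u_a|\sqrt{k/q_a(t)}$. A step joining $a$ to $b$ increases $q_a$ by $u_b^2/m$. Summing over the steps at each vertex bounds the left side of (11) by
$$\sum_a\Big(q_a(T)+C|u_a|\sqrt{kq_a(T)}\Big)\le Ck .$$

**Step 3: Clusters and jobs.** The *markers* of level $w$ are its anchors and all Poisson points arriving by time $\tau_{w,J}=1/(\sqrt kw)$. Each marker sits at a vertex. Their expected number is at most $2/(\sqrt kw)$.

At time $t$, link markers whose $G_t$-distance is at most four. A *cluster* consists of all vertices within distance two of one linked component. Clusters of a given level are disjoint, and over time they only grow and merge. An anchor or candidate is within distance one of a marker, so its cluster contains all its neighbours.

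The *root* of a cluster is its vertex with the smallest clock. A vertex is a *seed* of level $w$ if its clock is at most $1/(kw)$. The expected number of seeds is at most $1/(kw)$.

Both endpoints of step $t$ lie in one cluster of level $w_t$. Let $i$ be its root. Assign the step to *job* $(w_t,*)$ if $i$ is a seed, and to job $(w_t,i)$ otherwise. A job ends at its last assigned step.

The *starting vertices* of job $(w,*)$ are all seeds of level $w$. Job $(w,i)$ has the single starting vertex $i$. The *region* of a job at time $t$ is the union of the clusters containing a starting vertex. If $i$ is a root at some time, it was the root of every earlier cluster containing it. So, until it ends, a job of level $w$ receives exactly the steps in its region with $w_t=w$.

We need one estimate on roots. Condition on the Poisson processes, and follow the cluster of a vertex from a time when its mass is $\mu$. List the later arrivals $i$ in order, with cumulative masses $\mu_i$. Vertex $i$ becomes a non-seed root with probability at most $(u_i^2/\mu_i)e^{-\mu_i/(kw)}$. Counting also the initial root and the job $(w,*)$, the expected number of jobs to which the cluster belongs from then on is at most
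$$2+\int_\mu^\infty e^{-x/(kw)}\frac{dx}x\le3+\log^+\frac{kw}\mu. \tag{12}$$

**Step 4: Encoding a job.** We encode each nonempty job by a self-delimiting binary string. The decoder is given the job's name and sees $\pi_1,\dots,\pi_t$. The string has three parts.

1. For a job $(w,*)$, it lists the seeds, using $O(L)$ bits each.

2. It lists the markers in the final region as a forest attached to the starting vertices. Each marker has a path from its parent, of length at most two from a starting vertex and at most four from another marker. Each move along the path names a neighbour by its order of appearance, which is a number in $[D]$. An anchor $b$ carries the value $u_b/\sqrt w$. A Poisson point carries the least $j\ge-1$ for which it arrives by time $\tau_{w,j}$. This costs $O(\Lambda)$ bits per marker.

3. For each $j<J$, order the $j$-candidates by the first time they are both candidates and in the region, breaking ties by index. The string gives the positions in this list of those with $u_a^2=4^jw$, together with their signs.

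For part 2, note that the markers in the region at time $t$ are exactly those reachable in $G_t$ by a chain of paths of the stated lengths. Attach markers to the forest in their order of entry into the region, using paths that exist at that time. The decoder can then locate a marker at time $t$ if and only if it is in the region at time $t$.

All markers adjacent to a given vertex lie in one cluster. So the decoder identifies the candidates in the current region. From part 3 it learns the active vertices there and their values. It can also test their activity at level $4w$, since this uses only $\tau_{w,j-2}$. It therefore outputs predictable coefficients which, until the job ends, equal
$$c_t=u_{a_t}u_{b_t}\mathbf 1\{t\text{ is assigned to the job}\}.$$

For part 3, encode the gaps between successive positions. A gap $g$ takes $O(1+\log g)=O(j+1+8^{-j}g)$ bits. We may thus charge $O(j+1)$ bits to each active $j$-candidate and $O(8^{-j})$ bits to every $j$-candidate. The $O(J+1)$ separators are charged to a marker. We claim that the lengths satisfy
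$$\mathbf E\sum_{\text{nonempty jobs}}w\,(\text{length}+\Gamma)\le CB,\qquad B:=1+\frac{L\Lambda}k+\frac{\Gamma^3}{\sqrt k}. \tag{13}$$

Summed over the $O(\Lambda)$ levels, the seeds contribute $O(L\Lambda/k)$. By (12), each marker occurs in $O(\Lambda)$ jobs on average, because $kw/\mu\le kD^4$. Every nonempty job contains a marker. So the markers and the additive terms $\Gamma$ contribute $O(\Gamma^3/\sqrt k)$.

Now fix $a,w,j$. Write $\tau=\tau_{w,j}$ and $z=\min\{1,\tau q_a(T)\}$. Let $\sigma$ be the first time at which $a$ is a $j$-candidate. Its cluster then has mass at least $q_a(\sigma)$. By (10) and monotonicity in time,
$$\mathbf P(\sigma\le T)\le z^2,\qquad\mathbf P\big(\sigma\le T,\ \tau q_a(\sigma)\le e^{-x}\big)\le\min\{z^2,e^{-2x}\}.$$
Since $kw=4^j/\tau$, (12) shows that the expected number of jobs listing $a$ as a $j$-candidate is at most $C(j+1)z^{3/2}$. The two remaining contributions to (13) are therefore at most
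$$C\sum_{a,j}(j+1)^24^{-j}u_a^2\le C$$
and
$$C\sum_{a,j}\frac{j+1}{8^j}\sum_ww\min\Big\{1,\frac{4^jq_a(T)}{kw}\Big\}^{3/2}\le C\sum_{a,j}\frac{j+1}{2^j}\,\frac{q_a(T)}k\le C .$$
This proves (13).

**Step 5: Martingale parts.** Let $p_i=\mathbb Eu_i^2$. When $p_i>0$, define $d\mathbb Q_i=(u_i^2/p_i)\,d\mathbb P$, and let $\epsilon_t=\epsilon_t^i+\delta_t^i$ be the decomposition from Lemma B.2. Put $\mathbb Q_*=\mathbb P$, $\epsilon^*=\epsilon$ and $\delta^*=0$. Let $i_t$ be the second index of the job receiving step $t$.

As $u$ ranges over $\mathcal U$, the levels range over a deterministic set of size $n_0\le C(L+\Lambda)$. Note that $\log n_0\le C\Gamma$. Put $\beta=\sqrt{B/k}$.

For each job name $(w,i)$, let $Y_{w,i}\ge0$ be the least number such that, for every string in the code and every $t\le T$,
$$\frac1{\sqrt m}\sum_{s\le t}c_s\epsilon_s^i\le\frac{\sigma_0^2\beta}{2mw}\sum_{s\le t}c_s^2+\frac w\beta\big(\text{length}+\log n_0+Y_{w,i}\big). \tag{14}$$
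This variable does not depend on the auxiliary randomness. By (3) and Kraft's inequality, $\mathbb Q_i(Y_{w,i}>x)\le e^{-x}/n_0$.

If job $(w,i)$ with $i\ne*$ is nonempty, then $i$ is the root of its cluster when that cluster first has mass at least $w$. This has $\mathbf P$-probability at most $u_i^2/w$. Hence
$$\mathbb E\,\mathbf E\sum_{\text{nonempty jobs}}wY_{w,i}\le\sum_w\Big(w\,\mathbb EY_{w,*}+\sum_ip_i\,\mathbb E_{\mathbb Q_i}Y_{w,i}\Big)\le2 .$$
Sum (14) over the nonempty jobs, each with its own string and final time. By (11) and (13),
$$\frac1{\sqrt m}\,\mathbb E\,\mathbf E\sum_tu_{a_t}u_{b_t}\epsilon_t^{i_t}\le C\Big(\beta k+\frac B\beta\Big)\le C\big(\sqrt k+\sqrt{L\Lambda}+\Gamma^3\big). \tag{15}$$

**Step 6: Remainders.** Let $\mu_a(t)$ be the mass of $a$ together with its neighbours in $G_t$. The cluster of step $t$ has mass at least $\mu_{a_t}(t)$. Given the Poisson processes, its root is distributed in proportion to $u_i^2$. Thus
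$$\mathbf E|\delta_t^{i_t}|\le\Big(\frac1{\mu_{a_t}(t)}\sum_iu_i^2(\delta_t^i)^2\Big)^{1/2}.$$

List the neighbours of each vertex in order of appearance. Each pair is sampled at most $m$ times, so
$$\sum_t\frac{u_{a_t}^2u_{b_t}^2}{m\,\mu_{a_t}(t)}\le\sum_{a:\,u_a\ne0}u_a^2\log\frac{\mu_a(T)}{u_a^2}\le C\Lambda .$$
The last step uses concavity of the logarithm and $\sum_a\mu_a(T)\le D+1$. Also, Lemma B.2 gives
$$\mathbb E\sum_{t,i}u_i^2(\delta_t^i)^2\le C\sum_ip_i\log(1/p_i)\le CL .$$
By the Cauchy–Schwarz inequality,
$$\frac1{\sqrt m}\,\mathbb E\,\mathbf E\sum_tu_{a_t}u_{b_t}\delta_t^{i_t}\le C\sqrt{L\Lambda}. \tag{16}$$

The left sides of (15) and (16) add up to $\mathbb EF(u)/\sqrt m$. Since $\Gamma^3\le C(\Lambda^3+\sqrt L)$, the proposition follows from (9). $\square$

### B.2 Auxiliary lemma

**Lemma B.2 (Change of Measure).** Let Assumption 2 hold under $\mathbb P$, and let $\mathbb Q$ be a probability measure on $\mathcal H_T$ with $d\mathbb Q/d\mathbb P\le1/p$. There are a universal constant $\sigma_0\ge1$ and an adapted decomposition $\epsilon_t=\epsilon'_t+\delta_t$ such that $\epsilon'/\sigma_0$ satisfies Assumption 2 under $\mathbb Q$, and
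$$\mathbb E_{\mathbb Q}\sum_{t\le T}\delta_t^2\le C\log(1/p).$$

**Proof.** Let $\varrho_t$ be the ratio of the densities of $\mathbb Q$ on $\mathcal H_t$ and on $\mathcal H_{t-1}$. Put
$$\kappa_t=\mathbb E[\varrho_t\log\varrho_t-\varrho_t+1\mid\mathcal H_{t-1}].$$
The chain rule for relative entropy gives $\mathbb E_{\mathbb Q}\sum_t\kappa_t\le\log(1/p)$. In the rest of the proof, we condition on $\mathcal H_{t-1}$ and omit $t$.

Let $\mathcal A=\{\varrho\le2e^{\epsilon^2/8}\}$, and define $\epsilon'=\epsilon\mathbf 1_{\mathcal A}-\mathbb E_{\mathbb Q}[\epsilon\mathbf 1_{\mathcal A}]$. Then
$$\mathbb E_{\mathbb Q}\exp(\epsilon^2\mathbf 1_{\mathcal A}/8)\le1+2\,\mathbb Ee^{\epsilon^2/4}\le1+2\sqrt2 .$$
So under $\mathbb Q$, the centred variable $\epsilon'$ is sub-Gaussian with a universal variance proxy $\sigma_0^2$.

Outside $\mathcal A$, we have $\varrho>2$ and
$$\varrho\epsilon^2\le8\varrho\log(\varrho/2)\le C(\varrho\log\varrho-\varrho+1).$$
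Hence $\mathbb E_{\mathbb Q}[\epsilon^2\mathbf 1_{\mathcal A^c}]\le C\kappa$. The variational formula for entropy gives $\theta\,\mathbb E_{\mathbb Q}\epsilon\le\kappa+\theta^2/2$ for every $\theta$, so $(\mathbb E_{\mathbb Q}\epsilon)^2\le2\kappa$. Finally,
$$\delta=\epsilon\mathbf 1_{\mathcal A^c}-\mathbb E_{\mathbb Q}[\epsilon\mathbf 1_{\mathcal A^c}]+\mathbb E_{\mathbb Q}\epsilon ,$$
so $\mathbb E_{\mathbb Q}\delta^2\le C\kappa$. Summing over $t$ completes the proof. $\square$
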